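# A unique critical point for monotone transport maps learned from finite samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotone triangular transport maps are commonly learned by passing a linear expansion through a soft-plus rectifier and minimizing a non-convex negative log-likelihood. Existing guarantees for this objective concern the exact expectation over a whole function space. We prove a global guarantee for finitely many features and finitely many samples, in any dimension. For piecewise polynomial features of any degree, supplemented by features that do not depend on the last variable, the empirical objective has exactly one critical point with high probability. No penalty, parameter constraint, or smoothness of the target is needed. On a mesh with cells of comparable mass, order $m\log m$ samples suffice for $m$ features, and this order is sharp. The critical point satisfies an oracle inequality with leading constant one. It attains the minimax Kullback–Leibler rate on $\mathbb R^d$ for Hölder perturbations of the Gaussian of any positive smoothness. We also prove an asymptotic version of uniqueness for Hermite features and any target with finite second moments.

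## 1 Introduction

A probability density $\pi$ on $\mathbb R^d$ can be described by a monotone triangular map that sends it to the standard Gaussian $\eta$. An estimate of this map provides an estimate of $\pi$, of its ordered conditionals, and a sampler for each of them.

Baptista, Marzouk and Zahm [1] write each component of the map as the image of an unconstrained function under a *rectifier*. They prove that the resulting population objective is finite and continuous when $\pi\le C\eta$. They also argue, by analogy with a convex function composed with a diffeomorphism, that its only critical point should be its global minimum. The journal version [2] gives conditions under which the infinite-dimensional population problem has no spurious local minima. Under Gaussian tail conditions, it identifies the unique minimizer with the Knothe–Rosenblatt (KR) rearrangement.

In computations, the function is restricted to a finite-dimensional space and the expectation is replaced by a sample average. The arguments above survive neither change. The rectifier sends a linear space to a curved manifold, on which a convex function can have many critical points. Uniform convergence of the sample average controls only bounded sets of coefficients.

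This paper proves uniqueness for the discrete problem. Theorem 1, our main result, gives explicit spaces on which the empirical objective has a single critical point. Its constants do not depend on the mesh, and it also controls approximate critical points and the estimation error. Proposition 2 shows that its sample size cannot be lowered. Theorem 3 treats general bounded features, including those of [1], assuming only a second moment. Theorem 4 shows that the critical point is a minimax optimal density estimator on $\mathbb R^d$.

All proofs are in the Supplementary Material, §SM.1–SM.6.

## 2 Triangular maps for density estimation

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Suppose that each $S^k(x_{1:k})$ is an absolutely continuous increasing bijection of $\mathbb R$ in $x_k$. Then $S=(S^1,\dots,S^d)$ defines the density $\prod_k\phi(S^k)\,\partial_kS^k$. The log-likelihood is a sum over $k$, so we study one component at a time.

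Fix $k$ and write $x_{1:k}=(y,t)\in\mathbb R^{k-1}\times\mathbb R$. We use $\pi$ for both the law and the density of $(y,t)$, and we set $\mathcal Ih(y,t)=\int_0^th(y,\tau)\,d\tau$. A function $f=a+\mathcal Iu$ is identified with the pair $(a,u)$, where $a=f(\cdot,0)$ is its *offset* and $u=\partial_tf$. The rectifier of [1] is

$$
s=\mathcal R_k(f)=a+\mathcal I\,g(u),\qquad g(\xi)=\log_2(1+2^\xi). \tag{1}
$$

With $\ell=-\log g$, the objective associated with a measure $\mu$ is

$$
\mathcal L_\mu(f)=\int\Big(\tfrac12s^2+\ell(u)\Big)\,d\mu. \tag{2}
$$

The population objective is $\mathcal L=\mathcal L_\pi$. The empirical objective is $\widehat{\mathcal L}=\mathcal L_{\pi_n}$, where $\pi_n$ is the empirical measure of $n$ independent samples.

The $k$-th component of the KR rearrangement is $s^*=\Phi^{-1}(F(t|y))$, where $F$ is the conditional distribution function. Let $f^*=(a^*,u^*)=\mathcal R_k^{-1}(s^*)$. The excess risk

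$$
\mathcal E(f)=\mathcal L(f)-\mathcal L(f^*)=\mathbb E_y\,D_{KL}\big(\pi(\cdot|y)\,\big\|\,\phi(s)\partial_ts\big) \tag{3}
$$

is the error in the $k$-th conditional density. Its sum over $k$ is the Kullback–Leibler error in the joint density.

## 3 Critical points of the rectified objective

We assume that $\pi>0$ and that, for some $\kappa\ge1$,

$$
\frac1\kappa\le\frac{(1+\tau)\int_\tau^\infty\pi(y,\pm t)\,dt}{\pi(y,\pm\tau)}\le\kappa\qquad\text{for all }y\text{ and all }\tau\ge0. \tag{4}
$$

This says that the conditional hazard rates grow linearly. It holds when $c\eta\le\pi\le C\eta$. It also holds when the conditionals are Gaussian mixtures with uniformly bounded means and log-variances. It requires no continuity of $\pi$ and does not restrict the tails of $y$.

**Meshes.** A mesh consists of finitely many non-overlapping bounded boxes $Y\subset\mathbb R^{k-1}$. Each box comes with a partition of an interval $[-T_Y,T_Y]$, $T_Y\ge1$, into intervals $J$ of length at most one, with $0$ as a node. We call $Y\times\mathbb R$ a *column* and $K=Y\times J$ a *cell*. For $k=1$ there is a single column. We require

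$$
\sup\nolimits_K\pi\le\kappa\inf\nolimits_K\pi\qquad\text{on every closed cell }K, \tag{5}
$$

and we set $\pi_{\min}=\min_K\pi(K)$. The mesh may be graded and anisotropic.

**Features.** Fix integers $p\ge0$ and $r\ge1$. Let $\mathcal P$ denote the polynomials of total degree at most $p$. Divide each side of each $Y$ into $r$ equal parts, which gives $r^{k-1}$ sub-boxes $Q$.

- $U$ is the space of functions $u$ that belong to $\mathcal P$ on each cell and vanish outside the cells.
- $A$ is the space of offsets that vanish outside the boxes and have the form $q+w$ on each $Y$. Here $q\in\mathcal P$, while $w$ is constant on each $Q$ and orthogonal to $\mathcal P$ in $L^2(Y,dy)$.

Let $V=A\times U$ and $m=\dim V$. This space contains all cross terms between $y$ and $t$ up to degree $p$ in $u$. The functions $w$ add fewer than $r^{k-1}$ features per column, however many cells the column has.

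We use the norm $\|f\|^2=\int(a^2+u^2)\,d\pi$ and write $\|\cdot\|_*$ for the dual norm on $V$.

**Theorem 1.** *There is $r_0=r_0(k,p,\kappa)$ such that, for each $r\ge r_0$, the following holds with constants $c,C>0$ depending only on $k,p,\kappa,r$. Assume (4) and (5), let $0<\delta\le1/2$, and suppose that*

$$
n\,\pi_{\min}\ge C\log(m/\delta). \tag{6}
$$

*Then there is an event $\Omega$ of probability at least $1-\delta$ with the following properties.*

*(a) On $\Omega$, the function $\widehat{\mathcal L}$ has exactly one critical point $\hat f=(\hat a,\hat u)$ in $V$. It is the global minimizer, it satisfies $|\hat a|,|\hat u|\le C$, and $\widehat{\mathcal L}''(\hat f)[\varphi,\varphi]\ge c\|\varphi\|^2$ for all $\varphi\in V$.*

*(b) On $\Omega$, every $f\in V$ with $\|\widehat{\mathcal L}'(f)\|_*\le c\sqrt{\pi_{\min}}$ satisfies $\|f-\hat f\|\le C\|\widehat{\mathcal L}'(f)\|_*$.*

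*(c) We have $\mathcal E(f)\le C\|f-f^*\|^2$ for all $f\in V$, and*

$$
\mathbb E\big[\mathbf 1_\Omega\,\mathcal E(\hat f)\big]\le\min_{f\in V}\mathcal E(f)+C\,\frac mn. \tag{7}
$$

*The conclusions of (a) and (b) also hold for the population objective $\mathcal L$ on $V$.*

By (b), any algorithm that drives the gradient to zero converges to $\hat f$, from any starting point. Neither $f^*\in V$ nor a small approximation error is assumed.

The proof rests on the following observation. The only term of the Hessian that can be negative is $\int s\,\mathcal I(g''(u)v^2)\,d\mu$, and both of its factors increase in $t$. At a critical point, the features $w$ force $s$ to have nearly zero mean on each $Q\times\mathbb R$. The term is then close to a sum of covariances of increasing functions, which are nonnegative. The error in this comparison grows with $f$. Most of the work therefore goes into bounding *all* critical points in the supremum norm, uniformly over meshes.

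When the cells have comparable masses and cover a fixed fraction of the probability, (6) asks for order $m\log m$ samples. This order is necessary.

**Proposition 2.** *Let $k\ge2$ and $\pi=\eta$. For even $N\ge8$, take the product mesh with nodes $\Phi^{-1}(j/N)$, $1\le j<N$, in each coordinate. Then (4) and (5) hold with $\kappa$ independent of $N$, and $m$ is of order $N^k=1/\pi_{\min}$. If $n\le\frac14N^k\log N$, then with probability tending to one as $N\to\infty$, the function $\widehat{\mathcal L}$ has no isolated critical point.*

Enlarging the offset space gives uniqueness for other features and other targets as well, although without explicit thresholds.

**Theorem 3.** *Let $\pi$ be any density with $\int t^2d\pi<\infty$. Let $U$ be a finite-dimensional space of bounded continuous functions, no nonzero element of which vanishes $\pi$-almost everywhere. Let $A_1\subset A_2\subset\cdots$ be finite-dimensional subspaces of $L^2(\pi_y)$ with dense union, where $\pi_y$ is the law of $y$. Then for every sufficiently large $j$, the function $\mathcal L$ has exactly one critical point in $A_j\times U$, and it is a nondegenerate global minimizer. For each such $j$, the same is almost surely true of $\widehat{\mathcal L}$ for all sufficiently large $n$.*

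To apply this to [1], let $W$ be the span of any finite set of the Hermite function features used there. Take $U=\partial_tW$, and let $A_j$ be spanned by the features of degree at most $j$ that do not involve $t$. The union of the $A_j$ is dense, because Hermite functions span a dense subspace of the Schwartz space. For large $j$ we have $W+A_j=A_j\times U$. Thus finitely many additional offset features give uniqueness, with a second moment in place of the condition $\pi\le C\eta$.

**Related work.** The closest results are those of [1, 2], described in §1. Recent work still justifies the soft-plus rectifier through the infinite-dimensional guarantee [5]. The same integral construction was used with neural networks in [16]. Convex problems can be obtained by changing the model, either by removing cross terms [13] or by constraining a linear expansion of the map itself [8].

Mei, Bai and Montanari [10] transfer critical points from a population risk to an empirical risk with order $m\log m$ samples. They work on a bounded ball and assume quantitative control of the population landscape. Here both the population landscape and the bound on critical points have to be proved.

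We use Hoeffding's covariance identity [7] and, as in [1], a weighted Hardy inequality [11]. The usefulness of a nonlinearity that is both convex and log-concave was observed by Paninski [12] for point processes. The elimination of the offset in Theorem 3 is variable projection [6].

## 4 Minimax density estimation

For $\beta>0$ and $\lambda>1$, let $\mathcal H(\beta,\lambda)$ be the set of densities on $\mathbb R^d$ with $\pi/\eta\ge1/\lambda$ and $\|\pi/\eta\|_{C^\beta(\mathbb R^d)}\le\lambda$. The norm controls the derivatives of order at most $p=\lceil\beta\rceil-1$ and the $(\beta-p)$-Hölder seminorms of those of order $p$.

**Theorem 4.** *For all sufficiently large $n$ there are spaces $V_1,\dots,V_d$ as in Theorem 1, depending only on $n,d,\beta,\lambda$, with the following property. For every $\pi\in\mathcal H(\beta,\lambda)$ there is an event $\Omega$ of probability at least $1-1/n$ on which each of the $d$ empirical objectives has exactly one critical point. The density $\hat\pi$ defined by these critical points satisfies*

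$$
\mathbb E\big[\mathbf 1_\Omega\,D_{KL}(\pi\|\hat\pi)\big]\le C(d,\beta,\lambda)\,n^{-2\beta/(2\beta+d)}. \tag{8}
$$

This is the minimax order. The class contains the usual perturbations of $\eta$ by disjoint bumps in the unit cube, to which the classical lower bound in squared Hellinger distance applies [14, 17].

Rates of this form are well known for other estimators, such as exponential families [4]. For triangular maps, rates were proved in [9, 15], and most available results concern compact domains [3]. In particular, Wang and Marzouk [15] obtain the minimax rate on the unit cube, for smoothness above $d/2$, for global optimizers of constrained or penalized likelihoods. Theorem 4 holds on $\mathbb R^d$, for every $\beta>0$, and for any solution of the unconstrained first-order equations.

## 5 Conclusion

With a sufficiently rich offset, the rectified likelihood has a single critical point after both discretization and sampling, and that point is statistically optimal. Some questions remain. We have not tracked the dependence of the constants on the dimension, nor determined the smallest admissible $r$. The finite-sample results use piecewise polynomials on a mesh chosen independently of the data. Explicit thresholds for Hermite features, and an analysis of the greedy selection in [1], are not provided here.

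# Supplementary Material

§SM.1 and §SM.2 contain preliminary estimates, and §SM.3 bounds the critical points. Theorem 1 and Proposition 2 are proved in §SM.4, Theorem 3 in §SM.5, and Theorem 4 in §SM.6.

In §SM.1–SM.4, the constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $k,p,\kappa$. **They do not depend on $r$.** Constants that may depend on $r$ are written $C_r$. We set $\epsilon=1/r$ and take it small enough, in terms of $k,p,\kappa$, to absorb the error terms below. Statements for $t\ge0$ have mirror images for $t\le0$, which we use without comment. We write $\xi_\pm=\max(\pm\xi,0)$, and $\langle h\rangle_E$ for the Lebesgue average of $h$ over $E$.

## SM.1 Properties of the rectifier and the target

The derivatives $g''$ and $g'''$ are bounded. Direct differentiation and the inequalities $z/(1+z)<\log(1+z)<z$ for $z>0$ give

$$
\xi_+\le g\le1+\xi_+,\quad0<g'<1,\quad g''>0,\quad|\ell'|\le1,\quad0<\ell''\le1. \tag{SM.1}
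$$

The function $g-\xi g'$ has derivative $-\xi g''$, equals $1$ at zero, and vanishes at $\pm\infty$. Also, $\ell$ is convex with $\ell(0)=0$ and $\ell'(0)=-1/2$. Hence

$$
0\le g-\xi g'\le1,\qquad\xi\ell'(\xi)\ge\tfrac12\xi_--1,\qquad\ell(\xi)\ge\tfrac12\xi_--\sqrt{\xi_+}. \tag{SM.2}
$$

The derivative of (2) in the direction $\varphi=(b,v)$ is

$$
\mathcal L_\mu'(f)[\varphi]=\int\Big(s\,\big(b+\mathcal I(g'(u)v)\big)+\ell'(u)v\Big)\,d\mu. \tag{SM.3}
$$

Taking $\varphi=f$ and using (SM.2), we obtain

$$
\mathcal L_\mu'(f)[f]\ge\int\big(s^2-|st|+\tfrac12u_--1\big)\,d\mu\ge\tfrac12\int\big(s^2+u_--t^2-2\big)\,d\mu. \tag{SM.4}
$$

Given a second function $\tilde f=(\tilde a,\tilde u)$, put $v=\tilde u-u$, and let $\Delta_g=g(\tilde u)-g(u)-g'(u)v$. Define $\Delta_\ell$ in the same way. Expanding the square in (2) gives the exact identity

$$
\mathcal D_\mu(\tilde f,f):=\mathcal L_\mu(\tilde f)-\mathcal L_\mu(f)-\mathcal L_\mu'(f)[\tilde f-f]=\int\Big(\tfrac12(\tilde s-s)^2+s\,\mathcal I\Delta_g+\Delta_\ell\Big)\,d\mu. \tag{SM.5}
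$$

Now assume (4), fix $y$, and let $H(\tau)=\int_\tau^\infty\pi(y,t)\,dt$. Integrating the bounds on $H'/H$ gives, for $0\le\tau\le t$,

$$
e^{-\kappa z}\le H(t)/H(\tau)\le e^{-z/\kappa},\qquad z=\tfrac12\big((1+t)^2-(1+\tau)^2\big). \tag{SM.6}
$$

Thus, conditionally on $y$ and on $t>\tau$, the variable $z/\kappa$ is stochastically dominated by a standard exponential variable. In particular,

$$
\int_\tau^\infty(1+t)^2\pi(y,t)\,dt\le\big((1+\tau)^2+2\kappa\big)H(\tau)\lesssim(1+\tau)\,\pi(y,\tau). \tag{SM.7}
$$

For bounded $h\ge0$ it follows that

$$
\int(1+|t|)\,|\mathcal Ih|\,d\pi\lesssim\int h\,d\pi,\qquad\int(1+|t|)^2(\mathcal Ih)^2\,d\pi\lesssim\int h^2\,d\pi. \tag{SM.8}
$$

The first bound is Fubini's theorem. For the second, use $(\mathcal Ih)^2=2|\mathcal I(h|\mathcal Ih|)|$ and Fubini to bound the left side by $C\int h(1+|t|)|\mathcal Ih|\,d\pi$. Then apply Cauchy–Schwarz.

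**Lemma 1.** *Under (4), we have $|a^*|,|u^*|\le C$, and $\mathcal L'(f^*)[(b,v)]=0$ for all bounded $b,v$. Moreover, if $|a|,|u|\le C_0$ and $\tilde a,\tilde u$ are bounded, then $\mathcal D_\pi(\tilde f,f)\lesssim(1+C_0)\|\tilde f-f\|^2$.*

**Proof.** Condition (4) at $\tau=0$ gives $c\le F(0|y)\le1-c$, so $a^*$ is bounded. For $z\ge-C$, the Gaussian tail satisfies

$$
-\log(1-\Phi(z))\asymp(1+|z|)^2,\qquad\phi(z)\asymp(1+|z|)(1-\Phi(z)).
$$

For $t\ge0$, the first relation and (SM.6) give $1+|s^*|\asymp1+t$. The second relation and (4) then give $g(u^*)=\pi(t|y)/\phi(s^*)\asymp1$. So $u^*$ is bounded.

Since $s^*$ is standard normal given $y$,

$$
\int_\tau^\infty s^*\pi(t|y)\,dt=-\int_{-\infty}^\tau s^*\pi(t|y)\,dt=\phi(s^*(y,\tau)).
$$

Therefore $\int s^*b\,d\pi=0$ and $\int s^*\,\mathcal Ih\,d\pi=\int h/g(u^*)\,d\pi$. As $\ell'=-g'/g$, the expression (SM.3) vanishes at $f^*$.

For the last claim, insert the bounds $|s|\le(1+C_0)(1+|t|)$, $|\tilde s-s|\le|\tilde a-a|+|\mathcal I|v||$ and $0\le\Delta_g,\Delta_\ell\lesssim v^2$ into (SM.5), and apply (SM.8). ∎

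## SM.2 Regular measures

Divide each mesh interval $J$ into $r$ equal intervals $J'$. We call the sets $Q\times J'$ *small boxes*. We call $Q\times(T_Y,\infty)$ and $Q\times(-\infty,-T_Y)$ *end boxes*. A measure $\mu$ is *regular* if it does not charge the boundaries of these boxes and

$$
\begin{aligned}
&\tfrac12\pi(R)\le\mu(R)\le2\pi(R)&&\text{for every small box or end box }R,\\
&\int_R(1+|t|)^2d\mu\le10\kappa(1+T_Y)^2\pi(R)&&\text{for every end box }R.
\end{aligned}
$$

By (SM.7), $\pi$ itself is regular.

**Reduction to one column.** Up to a constant, $\mathcal L_\mu$ is a sum over columns of functions of disjoint sets of coefficients. The squared norms $\|\cdot\|^2$ and $\|\cdot\|_*^2$ split in the same way.

When working on one column, we map $Y$ affinely onto the unit cube and divide both $\pi$ and $\mu$ by $\pi(Y\times\mathbb R)$. This preserves (4), (5) and regularity, and it makes $|Q|=r^{1-k}$. Write $T=T_Y$ and $\rho(t)=\pi(y_0,t)$ for a fixed $y_0\in Y$. By (5), $\pi(y,t)\asymp\rho(t)$ for $|t|\le T$. With (4) and (SM.6), this gives

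$$
\rho\asymp1\text{ on }[-1,1],\qquad\pi(K)\asymp|J|\rho(\tau)\ \ (\tau\in J),\qquad\pi(Q\times(\tau,\infty))\asymp\frac{|Q|\rho(\tau)}{1+\tau}\ \ (0\le\tau\le T). \tag{SM.9}
$$

The marginal density of $y$ is likewise comparable to one.

**Lemma 2.** *If $n\pi_{\min}\ge C_r\log(m/\delta)$, then $\pi_n$ is regular with probability at least $1-\delta$.*

**Proof.** There are at most $2r^km$ boxes, and each has mass at least $cr^{-k}\pi_{\min}$. For small boxes this follows from (5). For end boxes it follows from (SM.9), since the last cell $Y\times[\tau,T]$ has mass at most $\pi(Y\times(\tau,\infty))\asymp\pi(Y\times(T,\infty))$.

By Chernoff's bound, the first condition fails for a given $R$ with probability at most $2e^{-n\pi(R)/8}$. For an end box, let $Z=\mathbf 1_R\,((1+|t|)^2-(1+T)^2)/(2\kappa)$. By (SM.6), $\mathbb Ee^{Z/2}\le1+\pi(R)$. Markov's inequality gives

$$
\mathbb P\Big(\int Z\,d\pi_n>4\pi(R)\Big)\le e^{-2n\pi(R)}(1+\pi(R))^n\le e^{-n\pi(R)}.
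$$

Outside these two events the second condition holds. A union bound completes the proof. ∎

Until the end of §SM.3 we work on one normalized column with a regular $\mu$. For functions $H_1,H_2$ of $t$, let $\operatorname{Cov}_Q(H_1,H_2)$ be the $\mu$-integral over $Q\times\mathbb R$ of their product, after each is centered by its $\mu$-mean on that set. Put $E_\tau=[-1,\tau]$ for $\tau\ge0$ and $E_\tau=[\tau,1]$ for $\tau<0$, so that $|E_\tau|=1+|\tau|$.

**Lemma 3.** *We have $\mu(Q\times\mathbb R)\asymp|Q|$ and*

$$
\int_{Q\times(\tau,\infty)}(1+t)^2\,d\mu\lesssim|Q|(1+\tau)\rho(\tau),\qquad0\le\tau\le T. \tag{SM.10}
$$

*Let $h,h_1,h_2\ge0$ be bounded functions of $t$, with $h$ supported in $[-T,T]$. Then*

$$
\int_{Q\times\mathbb R}(1+|t|)\,|\mathcal Ih|\,d\mu\lesssim|Q|\int h\rho\,d\tau, \tag{SM.11}
$$

$$
\operatorname{Cov}_Q(\mathcal Ih_1,\mathcal Ih_2)\gtrsim|Q|\int_{-T}^T\langle h_1\rangle_{E_\tau}\,h_2(\tau)\rho(\tau)\,d\tau. \tag{SM.12}
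$$

**Proof.** Both $\rho$ and $1+|t|$ vary by a bounded factor on each mesh interval. Rounding $\tau$ down to a node and using regularity and (SM.7) gives (SM.10). Fubini's theorem then gives (SM.11). Rounding $\tau$ up and using (SM.9) gives

$$
\mu(Q\times(\tau,\infty))\gtrsim|Q|\rho(\tau)/(1+\tau).
$$

Let $\nu=\mu(Q\times\cdot)$, so that $\nu(\mathbb R)\asymp|Q|$. Hoeffding's identity states that

$$
\operatorname{Cov}_Q(\mathcal Ih_1,\mathcal Ih_2)=\iint h_1(\sigma)h_2(\tau)\,\frac{\nu((-\infty,\sigma\wedge\tau])\;\nu((\sigma\vee\tau,\infty))}{\nu(\mathbb R)}\,d\sigma\,d\tau.
$$

The kernel is nonnegative. For $0\le\tau\le T$ and $\sigma\in E_\tau$, it is at least $c|Q|\rho(\tau)/(1+\tau)$, because $\nu((-\infty,-1])\gtrsim|Q|$. This and its mirror image prove (SM.12). ∎

**Estimates on the features.** For a function $h(y,t)$, let $\bar h(y,t)=h(y_Q,t)$ when $y\in Q$, where $y_Q$ is the center of $Q$. For $f=(a,u)\in V$ define

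$$
M_K=\sup_K|u|,\qquad P_K=\langle g(\bar u)\rangle_K,\qquad N_K=\frac1{\pi(K)}\int_Ku_-\,d\mu.
$$

Let $M(t)=M_K$ for $t\in J$, where $K=Y\times J$, and let $M(t)=0$ for $|t|>T$.

By equivalence of norms on $\mathcal P$, we have $M_K\lesssim\langle|u|\rangle_K$, and $u$ oscillates by at most $C\epsilon M_K$ on each small box in $K$. Each of these boxes has $\mu$-mass comparable to $r^{-k}\pi(K)$. Hence $\langle u_+\rangle_K\le P_K+C\epsilon M_K$ and $\langle u_-\rangle_K\lesssim N_K+\epsilon M_K$. Absorbing the error terms, and treating $u^2$ in the same way, gives

$$
M_K\lesssim P_K+N_K,\qquad\int_Ku^2d\mu\asymp\pi(K)M_K^2\asymp\int_Ku^2d\pi. \tag{SM.13}
$$

For $a=q+w\in A$, the polynomial $q$ is the orthogonal projection of $a$ onto $\mathcal P$. So $\|q\|_\infty\lesssim\|a\|_{L^1(Y)}$ and $|a-\bar a|=|q-\bar q|\lesssim\epsilon\|a\|_{L^1(Y)}$. Consequently,

$$
\|a\|_{L^j(\mu)}\asymp\|a\|_{L^j(Y)}\ \ (j=1,2),\qquad|s-\bar s|\lesssim\epsilon\big(\|a\|_{L^1(Y)}+|\mathcal IM|\big). \tag{SM.14}
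$$

Finally, for each $Q$ there is $a_Q\in A$ such that

$$
\|a_Q-\mathbf 1_Q\|_\infty\lesssim\epsilon|Q|. \tag{SM.15}
$$

To construct it, let $\Pi$ be averaging over the sub-boxes. Since $\|q-\Pi q\|_\infty\lesssim\epsilon\|q\|_{L^2(Y)}$ on $\mathcal P$, the form $\int_Y(\Pi q)q'$ is uniformly coercive there. Thus some $q\in\mathcal P$ with $\|q\|_{L^2(Y)}\lesssim|Q|$ satisfies $\int_Y(\Pi q)q'=\int_Qq'$ for all $q'\in\mathcal P$. Take $w=\mathbf 1_Q-\Pi q$ and $a_Q=q+w$.

## SM.3 Uniform bounds on critical points

Let $\alpha=\|a\|_{L^1(Y)}$ and $\Lambda=\sum_K\pi(K)M_K$. Their sum is a norm on the coefficients of the column.

**Lemma 4.** *Every $f\in V$ satisfies $\alpha+\Lambda\lesssim1+\|s\|_{L^2(\mu)}+\int u_-\,d\mu$. Moreover, $\mathcal L_\mu$ attains its minimum.*

**Proof.** We have $|a|\le|s|+|t|+|\mathcal IM|$. By (SM.11) and (SM.14), this gives $\alpha\lesssim1+\|s\|_{L^2(\mu)}+\Lambda$.

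The mean of $t$ on each $Q\times\mathbb R$ is bounded, by (SM.10). Applying (SM.12) with $h_1=1$ and $h_2=g(\bar u)$, and then (SM.14) and (SM.11), we find

$$
\sum_K\pi(K)P_K\lesssim\sum_Q\operatorname{Cov}_Q(t,\bar s)\lesssim\int(1+|t|)|\bar s|\,d\mu\lesssim\|s\|_{L^2(\mu)}+\epsilon(\alpha+\Lambda).
$$

By (SM.13), $\Lambda\lesssim\|s\|_{L^2(\mu)}+\int u_-\,d\mu+\epsilon(\alpha+\Lambda)$. Combining this with the bound on $\alpha$ proves the inequality.

With (SM.2), the inequality gives $\mathcal L_\mu(f)\ge c(\alpha+\Lambda)-C\sqrt\Lambda-C$. So $\mathcal L_\mu$ is coercive. ∎

For $B\ge1$, we call $f$ *$B$-balanced* if

$$
|a|\le B,\qquad|\mathcal IM(t)|\le B(1+|t|)\ \text{ for all }t,\qquad\Big|\int_{Q\times\mathbb R}s\,d\mu\Big|\le\epsilon B|Q|\ \text{ for all }Q.
$$

Set $W(y,\tau)=\langle g(\bar u(y,\cdot))\rangle_{E_\tau}$. The next lemma makes the covariance argument of §3 precise.

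**Lemma 5.** *Let $f$ be $B$-balanced. Let $h$ be supported in a cell $K$, with $0\le h\le H$ and $|h-\bar h|\le\epsilon H$ for a constant $H$. Then*

$$
\frac1{\pi(K)}\int s\,\mathcal Ih\,d\mu\ge c\,\langle\bar hW\rangle_K-C\epsilon BH.
$$

**Proof.** On each $Q\times\mathbb R$, let $s_0$ be $\bar s$ minus its $\mu$-mean. By balance, (SM.10) and (SM.14), that mean is $O(\epsilon B)$. Therefore $|s-s_0|\lesssim\epsilon B(1+|t|)$ and $|s_0|\lesssim B(1+|t|)$. It follows that

$$
|s\,\mathcal Ih-s_0\,\mathcal I\bar h|\lesssim\epsilon BH(1+|t|)\,|\mathcal I\mathbf 1_J|.
$$

By (SM.11), the integral of the right side is $O(\epsilon BH\pi(K))$. By (SM.12),

$$
\int s_0\,\mathcal I\bar h\,d\mu=\sum_Q\operatorname{Cov}_Q\big(\mathcal Ig(\bar u),\mathcal I\bar h\big)\gtrsim\pi(K)\langle\bar hW\rangle_K.\qquad∎
$$

We call $f\in V$ *nearly critical* if

$$
|\mathcal L_\mu'(f)[(b,v)]|\le\epsilon\int(|b|+|v|)\,d\pi\qquad\text{for all }(b,v)\in V. \tag{SM.16}
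$$

**Lemma 6.** *Every nearly critical $f$ is $C$-balanced and satisfies $|u|\le C$.*

**Proof.** *Step 1: integral bounds.* By (SM.4), (SM.16) and Lemma 4,

$$
\int(s^2+u_-)\,d\mu\lesssim1+\epsilon(\alpha+\Lambda)\lesssim1+\epsilon\Big(\|s\|_{L^2(\mu)}+\int u_-\,d\mu\Big).
$$

Hence $\|s\|_{L^2(\mu)}$, $\alpha$ and $\Lambda$ are $O(1)$. Testing (SM.16) with $(a_Q,0)$ and using (SM.15) gives $|\int_{Q\times\mathbb R}s\,d\mu|\lesssim\epsilon|Q|$.

By (SM.10) and (SM.11), $\int_{Q\times\mathbb R}|\mathcal Ig(u)|\,d\mu\lesssim|Q|(1+\Lambda)$. So $a$ has bounded $\mu$-mean on each $Q\times\mathbb R$. Its oscillation there is $O(\epsilon\alpha)$, and thus $|a|\le C$.

Let $B\ge1$ be the smallest number for which $f$ is $B$-balanced. Define

$$
G=\mathcal Ig(\bar u),\qquad\Gamma(t)=\int_Y|G(y,t)|\,dy,\qquad B_1=1+\sup_t\frac{\Gamma(t)}{1+|t|}.
$$

Both $B$ and $B_1$ are finite. The functions $|\mathcal IM|$ and $\Gamma$ increase with $|t|$ on each half-line, with slopes $0$ and $1$ beyond $T$. Since the nodes are at most one apart,

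$$
B\lesssim1+\max_\tau\frac{|\mathcal IM(\tau)|}{1+|\tau|},\qquad B_1\lesssim1+\max_\tau\frac{\Gamma(\tau)}{1+|\tau|}, \tag{SM.17}
$$

where $\tau$ ranges over the mesh nodes.

*Step 2: an inequality on each cell.* Let $X_K=\pi(K)^{-1}\int s\,\mathcal I(\mathbf 1_Kg(u))\,d\mu$. Testing (SM.16) with $(0,u\mathbf 1_K)$ and using (SM.2) gives

$$
X_K+\tfrac12N_K\le2+\epsilon M_K+\frac1{\pi(K)}\int|s|\,|\mathcal I\mathbf 1_J|\,d\mu.
$$

In the last term, $|s|\le C+|G|+C\epsilon B(1+|t|)$. By (SM.11), the first and third summands contribute $O(1+\epsilon B)$.

To treat $G$, suppose that $J\subset[0,T]$ has left endpoint $\tau$, so that $|\mathcal I\mathbf 1_J|\le|J|\mathbf 1_{t>\tau}$. On each mesh interval $E\subset[\tau,T]$, bound $G$ by its value at the right endpoint. On $E=(T,\infty)$, write $G=G(y,T)+t-T$. In both cases $\mu(Q\times E)\lesssim|Q|\,\pi(Y\times E)$ by (SM.9). Summing over $Q$ and $E$ gives

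$$
\int_{t>\tau}G\,d\mu\lesssim B_1\int_{t>\tau}(1+t)\,d\pi+\int_{t>\tau}(1+t)\,d\mu\lesssim B_1\rho(\tau).
$$

Since $|J|\rho(\tau)\asymp\pi(K)$, we conclude that

$$
X_K+\tfrac12N_K\le C(B_1+\epsilon B)+\epsilon M_K. \tag{SM.18}
$$

The remaining steps combine (SM.18) with three lower bounds on $X_K$.

*Step 3: $B\lesssim B_1$.* The functions $\mathcal Ig(u)$ and $\mathcal I(\mathbf 1_Kg(u))$ have a nonnegative product, and $|a|\le C$. Hence (SM.11), applied on each $Q$, gives $X_K\ge-C(P_K+\epsilon M_K)$. By (SM.18) and (SM.13),

$$
M_K\lesssim P_K+B_1+\epsilon B.
$$

Multiply by $|J|$ and sum over the cells between $0$ and a node $\tau$. Since $\sum|J|P_K=\Gamma(\tau)$, we get $|\mathcal IM(\tau)|\lesssim(B_1+\epsilon B)(1+|\tau|)$. By (SM.17), $B\lesssim B_1+\epsilon B$, and so $B\lesssim B_1$.

*Step 4: $B_1\lesssim1$.* Apply Lemma 5 with $h=\mathbf 1_Kg(u)$ and $H=C(1+M_K)$. With (SM.18) and Step 3, this gives

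$$
\langle g(\bar u)W\rangle_K+N_K\lesssim B_1(1+\epsilon M_K). \tag{SM.19}
$$

For $t$ between $0$ and a node $\tau$, we have $W(y,t)\ge|G(y,t)|/(1+|\tau|)$. Also $g(\bar u)|G|=\frac12|\partial_t(G^2)|$. Multiplying (SM.19) by $|J|$ and summing as before gives

$$
\frac{\Gamma(\tau)^2}{1+|\tau|}\le\frac{\int_YG(y,\tau)^2\,dy}{1+|\tau|}\lesssim B_1\big(|\tau|+\epsilon|\mathcal IM(\tau)|\big)\lesssim B_1(1+\epsilon B_1)(1+|\tau|).
$$

By (SM.17), $B_1^2\lesssim B_1+\epsilon B_1^2$. Thus $B_1\lesssim1$, and also $B\lesssim1$.

*Step 5: the pointwise bound.* Balance implies $\langle M\rangle_{E_\tau}\le3B$. Since $g$ is convex and increasing, Jensen's inequality gives $W\ge g(-3B)\ge c$. Now (SM.19) reads $P_K+N_K\lesssim1+\epsilon M_K$, and (SM.13) gives $M_K\lesssim1$. ∎

**Lemma 7.** *For every $C_0\ge1$ there are $r_1,c_1>0$, depending only on $C_0,k,p,\kappa$, with the following property for $r\ge r_1$. If $f\in V$ is $C_0$-balanced, $\tilde f\in V$, and $|u|,|\tilde u|\le C_0$, then*

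$$
\mathcal D_\mu(\tilde f,f)\ge c_1\|\tilde f-f\|^2.
$$

**Proof.** In this proof the constants may depend on $C_0$. With $v=\tilde u-u$,

$$
\Delta_g=v^2\int_0^1(1-\theta)\,g''(u+\theta v)\,d\theta\ge0.
$$

So $h=\mathbf 1_K\Delta_g$ satisfies the hypotheses of Lemma 5 with $H=C\sup_Kv^2$. Summing over the cells and using (SM.13) for $v$ gives $\int s\,\mathcal I\Delta_g\,d\mu\ge-C\epsilon\int v^2d\pi$.

Since $\ell''$ is bounded below on $[-C_0,C_0]$, we also have $\int\Delta_\ell\,d\mu\gtrsim\int v^2d\pi$. For small $\epsilon$, (SM.5) therefore gives

$$
\mathcal D_\mu(\tilde f,f)\gtrsim\int(\tilde s-s)^2d\mu+\int v^2d\pi.
$$

It remains to bound the offset. Let $M_v$ be the function $M$ associated with $v$. Then $|\tilde a-a|\le|\tilde s-s|+|\mathcal IM_v|$. By (SM.11), Cauchy–Schwarz, (SM.8) and (SM.13),

$$
\int(\mathcal IM_v)^2d\mu=2\int\big|\mathcal I(M_v|\mathcal IM_v|)\big|\,d\mu\lesssim\int M_v|\mathcal IM_v|\,d\pi\lesssim\int M_v^2\,d\pi\lesssim\int v^2d\pi.
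$$

The claim follows from (SM.14). ∎

## SM.4 Uniqueness, estimation error and sample size

**Proof of Theorem 1.** Let $\Omega$ be the event that $\pi_n$ is regular. By Lemma 2 it has probability at least $1-\delta$. Below, Lemma 7 is used only with constants $C_0$ that are independent of $r$. These uses and the earlier smallness conditions on $\epsilon$ determine $r_0$.

*Parts (a) and (b).* Let $\mu$ be $\pi$, or $\pi_n$ on $\Omega$. Lemma 4 gives a minimizer $f_\mu$, which is critical and hence nearly critical. Let $f$ be any nearly critical point. Lemma 6 applies to both $f$ and $f_\mu$ on each column. Applying Lemma 7 and summing over the columns gives

$$
0\ge\mathcal L_\mu(f_\mu)-\mathcal L_\mu(f)\ge\mathcal L_\mu'(f)[f_\mu-f]+c\|f_\mu-f\|^2. \tag{SM.20}
$$

Hence $\|f-f_\mu\|\lesssim\|\mathcal L_\mu'(f)\|_*$. In particular, $f_\mu$ is the only critical point. Applying Lemma 7 to $f=f_\mu$ and $\tilde f=f_\mu+\theta\varphi$, with $\theta\to0$, gives the Hessian bound. This proves (a).

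Equivalence of norms on each cell and each box $Y$ gives

$$
\|(b,v)\|\le C_r\,\pi_{\min}^{-1/2}\int(|b|+|v|)\,d\pi\qquad\text{for }(b,v)\in V.
$$

So $\|\mathcal L_\mu'(f)\|_*\le\epsilon\sqrt{\pi_{\min}}/C_r$ implies (SM.16), and (b) follows.

*Part (c).* By Lemma 1, $\mathcal E(f)=\mathcal D_\pi(f,f^*)\lesssim\|f-f^*\|^2$.

Let $f_\pi$ be the population minimizer in $V$, and let $s_\pi=\mathcal R_k(f_\pi)$. By Lemma 6 its two components are bounded, so $|s_\pi|\lesssim1+|t|$. We claim that on $\Omega$,

$$
\|\hat f-f_\pi\|\le C_r\|\widehat{\mathcal L}'(f_\pi)\|_*. \tag{SM.21}
$$

Normalizing a column multiplies both sides by the same factor. It therefore suffices to prove (SM.21) on one normalized column, with $\mu=\pi_n$. There are two cases.

- If $\|\mathcal L_\mu'(f_\pi)\|_*>r^{-k}$, the claim holds because $\|\hat f-f_\pi\|\lesssim1$.
- Otherwise, testing with $(a_Q,0)$ gives $|\int s_\pi a_Q\,d\mu|\lesssim r^{-k}=\epsilon|Q|$. By (SM.15) and (SM.10), $f_\pi$ is then $C$-balanced for $\mu$. Lemma 7 gives (SM.20) on this column with $f=f_\pi$, and the claim follows.

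Let $\varphi_1,\dots,\varphi_m$ be an orthonormal basis of $V$. Each $\widehat{\mathcal L}'(f_\pi)[\varphi_j]$ is an average of $n$ independent copies of the integrand in (SM.3). This integrand has mean zero, because $\mathcal L'(f_\pi)$ vanishes on $V$. For $\varphi_j=(b,v)$, its second moment is at most

$$
C\int\Big((1+|t|)^2\big(b^2+(\mathcal I|v|)^2\big)+v^2\Big)\,d\pi\lesssim1,
$$

by (SM.7) and (SM.8). Thus $\mathbb E\|\widehat{\mathcal L}'(f_\pi)\|_*^2\lesssim m/n$. By Lemma 1,

$$
\mathcal E(\hat f)-\mathcal E(f_\pi)=\mathcal D_\pi(\hat f,f_\pi)\lesssim\|\hat f-f_\pi\|^2.
$$

Together with (SM.21), this proves (7). ∎

**Proof of Proposition 2.** Condition (4) is the usual bound on Mills' ratio. The function $\Psi=\phi\circ\Phi^{-1}$ is concave, symmetric about $1/2$, and vanishes at $0$. So $\phi$ varies by a factor of at most $2$ on each mesh interval, which gives (5). Moreover $T=\Phi^{-1}(1-1/N)\ge1$, and each interval has length at most $(1-\Phi(T))/\phi(T)\le1/T\le1$. There are $(N-2)^k$ cells, each of mass $N^{-k}$.

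In each column, consider the union of the top cell and the part of the column above it. This gives $(N-2)^{k-1}$ disjoint regions of mass $2N^{-k}$. Each contains no sample with probability $(1-2N^{-k})^n\ge N^{-1/2-o(1)}$. The expected number of empty regions therefore tends to infinity. The corresponding indicators are negatively correlated, so by Chebyshev's inequality some region is empty with probability tending to one. In that case $\widehat{\mathcal L}$ does not depend on the coefficients of $u$ in that top cell, and no critical point is isolated. ∎

## SM.5 General features

**Proof of Theorem 3.** Of the preceding estimates we use only (SM.1)–(SM.4), which do not require (4). We write $|\cdot|$ for a fixed norm on each finite-dimensional space. Given $y$, let $t,t'$ be independent draws from $\pi(\cdot|y)$.

*Boundedness of critical points.* Define

$$
\mathcal N_\mu(a,u)=\int\big(|a+\mathcal I(u_+)|+u_-\big)\,d\mu.
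$$

For every offset $a$, the triangle inequality gives

$$
\mathcal N_\pi(a,u)\ge\tfrac12\,\mathbb E\Big|\int_t^{t'}u_+(y,\tau)\,d\tau\Big|+\mathbb E\,u_-.
$$

The right side is continuous and positively homogeneous in $u$. If it vanishes, then $u_-=0$ almost surely, and for almost every $y$ the function $u_+(y,\cdot)$ vanishes on the convex hull of the support of $\pi(\cdot|y)$. This forces $u=0$. Hence $\mathcal N_\pi(a,u)\ge c|u|$, with $c>0$ independent of $a$. Since $\mathcal N_\pi(a,0)=\|a\|_{L^1(\pi_y)}$, homogeneity also gives $\mathcal N_\pi(f)\ge c_j|f|$ on $A_j\times U$, with $c_j>0$.

Because $|s-a-\mathcal I(u_+)|\le|t|$, inequality (SM.4) implies

$$
\mathcal L_\mu'(f)[f]\ge\tfrac12\mathcal N_\mu(f)-\int(t^2+2)\,d\mu. \tag{SM.22}
$$

So $\mathcal L$ increases along rays outside a ball of $A_j\times U$, and it attains its minimum. Moreover, every critical point satisfies $|u|\le R_0$, with $R_0$ independent of $j$.

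*The population objective.* Let $\zeta(u)=\mathbb E[\mathcal Ig(u)\,|\,y]$. The conditional variance decomposition gives $\mathcal L(a,u)=\mathcal F(u)+\frac12\|a+\zeta(u)\|_{L^2(\pi_y)}^2$, where

$$
\mathcal F(u)=\tfrac14\,\mathbb E\Big(\int_{t\wedge t'}^{t\vee t'}g(u(y,\tau))\,d\tau\Big)^2+\mathbb E\,\ell(u).
$$

The inner integral is nonnegative and convex in $u$, so its square is convex. Thus $\mathcal F''(u)[v,v]\ge\mathbb E[\ell''(u)v^2]>0$ for $v\ne0$.

Let $\Pi_j$ be the orthogonal projection onto $A_j$. A pair $(a,u)$ is critical exactly when $a=-\Pi_j\zeta(u)$ and $u$ is critical for

$$
\mathcal F_j(u)=\mathcal F(u)+\tfrac12\|(1-\Pi_j)\zeta(u)\|_{L^2(\pi_y)}^2.
$$

The map $\zeta:U\to L^2(\pi_y)$ is $C^2$, since the features are bounded and $t$ has a second moment. On $\{|u|\le R_0\}$, the values of $\zeta$ and of its first two partial derivatives lie in a compact subset of $L^2(\pi_y)$. On such a set $1-\Pi_j$ tends to zero uniformly. Hence $\mathcal F_j\to\mathcal F$ in $C^2$ on this ball.

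For large $j$, the Hessian of $\mathcal F_j$ is therefore positive definite throughout the ball, and the critical point is unique. This Hessian is the Schur complement of the positive definite offset block of $\mathcal L''$. So the critical point is nondegenerate.

*The empirical objective.* Fix such a $j$. By the uniform law of large numbers on the unit sphere, almost surely $\mathcal N_{\pi_n}(f)\ge c_j|f|/2$ for all $f$ and all large $n$. By (SM.22), $\widehat{\mathcal L}$ then attains its minimum, and all its critical points lie in a fixed ball.

On that ball, the gradient and Hessian of the loss are continuous in the coefficients and have integrable envelopes. So $\widehat{\mathcal L}'$ and $\widehat{\mathcal L}''$ converge uniformly to $\mathcal L'$ and $\mathcal L''$, almost surely. For large $n$, all critical points thus lie in a small ball around the population minimizer on which $\widehat{\mathcal L}''$ is positive definite. There is exactly one. ∎

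## SM.6 The minimax rate

**Proof of Theorem 4.** Constants now depend on $d,\beta,\lambda$. Fix $k$. Integrating $\pi/\eta$ against the Gaussian in the trailing variables preserves its lower bound and its $C^\beta$ bound. Hence $\pi(t|y)=\omega(y,t)\phi(t)$, with $\omega\asymp1$ and $\|\omega\|_{C^\beta}\lesssim1$. In particular (4) holds, and $a^*,u^*$ are bounded by Lemma 1.

*Regularity of $f^*$.* The function $F(0|y)$ is bounded in $C^\beta$ and stays away from $0$ and $1$. So $\|a^*\|_{C^\beta}\lesssim1$.

For $u^*$, fix $t_0\le0$, the other sign being symmetric. Use the variables $(y,\xi)$, where $t=t_0+\xi/(1+|t_0|)$ and $|\xi|\le1$. The ratio $\phi(t)/\phi(t_0)$ is comparable to one and has bounded derivatives in $\xi$. So $\chi=\pi(t|y)/\phi(t_0)$ is comparable to one and bounded in $C^\beta$. Put $\gamma=\Phi(t_0)/\phi(t_0)\asymp(1+|t_0|)^{-1}$. Then

$$
F_0(y,\xi):=\frac{F(t|y)}{\Phi(t_0)}=\frac{F(t_0|y)}{\Phi(t_0)}+\frac1{\gamma(1+|t_0|)}\int_0^\xi\chi(y,\xi')\,d\xi'
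$$

is bounded in $C^\beta$, because the first term is an average of $\omega(y,\cdot)$.

The function $\Psi=\phi\circ\Phi^{-1}$ satisfies $\Psi'=-\Phi^{-1}$ and $\Psi''=-1/\Psi$. Let $\Psi_0(z)=\Psi(\Phi(t_0)z)/\phi(t_0)$, so that $g(u^*)=\chi/\Psi_0(F_0)$. On the interval of values taken by $F_0$,

$$
\Psi_0\asymp1,\qquad|\Psi_0'|\lesssim\gamma(1+|t_0|)\lesssim1,\qquad\Psi_0''=-\gamma^2/\Psi_0.
$$

The first two bounds use $g(u^*)\asymp1$ and $|s^*|\lesssim1+|t|$. The differential equation then bounds each higher derivative of $\Psi_0$. Consequently $u^*=g^{-1}(\chi/\Psi_0(F_0))$ is bounded in $C^\beta$ in the variables $(y,\xi)$, uniformly in $t_0$.

*The mesh.* Set

$$
h=n^{-1/(2\beta+k)},\qquad\theta=\frac1{8\beta+8},\qquad R^2=\frac{4\beta}{1-\theta}\log\frac1h.
$$

Then $he^{\theta R^2}\le\sqrt h$. Define nodes $z_j$ by $\int_0^{z_j}e^{-\theta z^2}dz=jh$, for all integers $j$ for which a solution exists. For large $n$, every $z\in[-R,R]$ lies in a grid interval of length comparable to $he^{\theta z^2}$.

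Take the product grid, and keep the boxes $Y$ for which $Y\times[-2,2]$ lies in the Euclidean ball $\{|x|\le R\}\subset\mathbb R^k$. Let $T_Y$ be the largest node for which $Y\times[-T_Y,T_Y]$ lies in that ball. For large $n$ we have $T_Y\ge1$, and the cells cover $\{|x|\le R-3\}$. Their diameters are $O(\sqrt h)=o(1/R)$, so (5) holds with a fixed $\kappa$. Take $p=\lceil\beta\rceil-1$ and $r=r_0$.

There are $O(1/h)$ nodes, so $m\lesssim h^{-k}$ and $m/n\lesssim h^{2\beta}$. A cell containing $x$ has mass comparable to $h^ke^{-(1/2-\theta)|x|^2}$. Therefore

$$
n\pi_{\min}\gtrsim h^{-2\beta}e^{-(1/2-\theta)R^2}=h^{-2\beta\theta/(1-\theta)}.
$$

This is a positive power of $n$, so (6) holds with $\delta=1/(dn)$ for large $n$.

*The approximation error.* Let $a$ be a Taylor polynomial of $a^*$ on each $Y$, and let $u$ be a Taylor polynomial of $u^*$ on each cell. Then $f=(a,u)\in V$. By the regularity just proved, at a point $x$ of a cell,

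$$
|a-a^*|+|u-u^*|\lesssim\big((1+|t|)\,he^{\theta|x|^2}\big)^\beta.
$$

Outside the cells the error is bounded. Since $2\beta\theta<1/4$,

$$
\|f-f^*\|^2\lesssim h^{2\beta}\int(1+|t|)^{2\beta}e^{2\beta\theta|x|^2}d\eta+\eta(|x|>R-3)\lesssim h^{2\beta}+h^{2\beta/(1-\theta)-o(1)}\lesssim h^{2\beta}.
$$

Theorem 1 now gives, for component $k$, an event $\Omega_k$ of probability at least $1-1/(dn)$ on which the critical point is unique, and

$$
\mathbb E\big[\mathbf 1_{\Omega_k}\mathcal E(\hat f)\big]\lesssim n^{-2\beta/(2\beta+k)}.
$$

Take $\Omega=\bigcap_k\Omega_k$. Summing the nonnegative errors (3) over $k\le d$ gives (8). ∎
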